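\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cf}{\mathbf{1}}

\title{Reliability tests against the entire past for stationary ergodic forecasting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A forecasting system is fully reliable if its errors have mean zero given everything on record when the forecast is issued.
Cumulating the errors in order of the forecast value yields tests with a universal null distribution, but these tests see only the dependence of the error on the current forecast.
Here the errors are cumulated in the lexicographic order of their entire pasts, as in the Burrows--Wheeler transform.
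For every stationary, ergodic and fully reliable system with unit lead time, whose errors have positive variance and a finite moment of order $q>4$, the resulting path converges to the Wiener process in $L^p$ for $2\le p<q-2$.
No mixing, density or continuity condition is needed.
The associated Cram\'er--von Mises test is consistent against every stationary ergodic violation of full reliability with finite error variance.
Convergence can fail if $p>q-2$, and uniform convergence can fail even for bounded errors, although it holds for quantile forecasts.
At any fixed lead time the limit is Gaussian, and a sign change test has a universal null distribution.
Finally, for any fully reliable system with bounded errors, stationary or not, the largest error sum over all contexts of all lengths is of order at most $\sqrt n$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Forecasts are reliable (or calibrated) if their errors cannot be anticipated.
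In its restricted form, this means that the error has mean zero given the current forecast.
A forecaster who makes proper use of her records meets a much stronger requirement: the error has mean zero given all forecasts and verifications available at the time of issue.
We will call this \emph{full} reliability.
For forecasts that look one step ahead, it is the martingale difference hypothesis of time series analysis.

\citet{broecker} proposed to cumulate the errors in order of the forecast value, and to extract the necessary information about serial dependence from full reliability itself.
For stationary ergodic systems with unit lead time, he obtained a Wiener limit without any mixing condition.
The forecasts need to be scalar and to have a conditional density, however.
More importantly, the test assumes full reliability but has power only against violations of restricted reliability, a mismatch which he attributes to the generality of the full hypothesis.

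This paper shows that the mismatch disappears if the errors are sorted by their entire past.
Under stationarity, ergodicity and a moment of order larger than four, the cumulated errors of a fully reliable system with unit lead time again converge to the Wiener process, in the $L^2$~norm.
They diverge for every stationary ergodic system with finite error variance that is not fully reliable.
The forecasts may be discrete, singular or deterministic functions of the past, and covariates of any dimension may be included.
Larger lead times are covered by a sign change test.
We also show that the moment order four cannot be lowered, and that the supremum norm requires an additional condition.

The difficulty is that the order of summation depends on the errors being summed.
When errors are sorted by forecast value, a reliable forecaster who performs a bisection search can separate the positive errors from the negative ones, so that the cumulated error is of order $n$ \citep{qiao}.
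The smoothness conditions in \citet{koul}, \citet{escanciano07} and \citet{broecker} exclude such behaviour.
When errors are sorted by their past, reliability itself limits it.
Two times can be close in this order only if they are preceded by the same long string of error signs.
Such a string is unlikely to recur unless it is nearly predictable, and an error with mean zero and a nearly predictable sign has little variance.

The martingale difference hypothesis has been tested using a fixed number of lags \citep{dominguez} or all lags one at a time \citep{escanciano06}, and neither approach detects every violation.
The test of \citet{dejong} does involve the infinite past, but its limit distribution depends on the data source.
Tests based on compression or betting \citep{ryabko,arnold} can also use the entire past, and control the size through an inequality.
\citet{tsukuda} dispense with smoothness by working in $L^2$, for a scalar covariate and a fixed integrating measure; our integrating measure is generated by the errors themselves, and this is what makes the limit universal.
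The ordering we use is due to \citet{burrows}, and its output was analysed for sources with finite memory by \citet{effros}.
We are not aware of an earlier invariance principle for this ordering that covers general ergodic sources.

The hypotheses are formulated in Section~\ref{sec:reliability}.
Section~\ref{sec:methodology} describes the tests and states the main results, and Section~\ref{sec:examples} shows which conditions cannot be dropped.
Power is the subject of Section~\ref{sec:power}, and Section~\ref{sec:conclusions} concludes.
The longer proofs are in the appendices.

\section{Full reliability of probability, mean, and quantile forecasts}
\label{sec:reliability}
Let $Y_k$ be the verification at time $k$, and let $f_k$ be the corresponding forecast, issued $L\ge1$ steps earlier.
The lead time $L$ is fixed throughout.
The \emph{error} is $\phi_k=Y_k-f_k$ for probability and mean forecasts, and $\phi_k=\cf\{Y_k\le f_k\}-\alpha$ for quantile forecasts of level $\alpha$.
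We collect in $I_k$ the variables $Y_k,f_k,f_{k+L}$ and any covariates observed at time $k$, and put $\cF_k:=\sigma(I_j,\ j\le k)$.
Full reliability is the hypothesis
\begin{equation}
\label{eq:null}
\E(\phi_k\mid\cF_{k-L})=0\qquad\text{for all }k.
\end{equation}
For stationary systems it is immaterial whether the conditioning extends back to time~$1$ or to $-\infty$, by martingale convergence.
The theorems below apply to any process $\{I_k,k\in\mathbb Z\}$ with values in a standard Borel space and any real measurable function $\phi_k$ of $I_k$.

Restricted reliability requires only that $\E(\phi_k\mid f_k)=0$.
To see the difference, let $Y_k$ be a stationary binary process that repeats $Y_{k-m}$ with probability $0.9$ and reverses it otherwise.
The constant forecast $f_k=1/2$ is reliable in the restricted sense, and even conditionally on the last $m-1$ verifications, but it violates~\eqref{eq:null} for $L=1$.

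Continuous predictive distribution functions $F_k$ can be treated as well.
We draw independent uniform levels $\alpha_k$, regard them as part of the forecast, and put $\phi_k=\cf\{F_k(Y_k)\le\alpha_k\}-\alpha_k$.
Then~\eqref{eq:null} says that $F_k(Y_k)$ is uniformly distributed given the information at the time of issue.

\section{Methodology and main results}
\label{sec:methodology}
\subsection{Sorting by the past}
The information $I_k$ is written down as a finite or infinite string of binary digits $Z_k=(Z_k^1,Z_k^2,\ldots)$, a fixed measurable function of $I_k$ which we call the \emph{record}.
Its first digit $s_k:=Z_k^1$ is the \emph{sign} of the error, by which we mean that
\[
\phi_k\ge0\ \text{ if }s_k=1,\qquad \phi_k\le0\ \text{ if }s_k=0 .
\]
For probability forecasts we take $s_k=Y_k$.
The record is \emph{complete} if $Z_k$ determines $I_k$.
Complete records always exist, and completeness will matter only for power.

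Next we fix an order in which the past is read.
This is an enumeration $(l_1,d_1),(l_2,d_2),\ldots$ of all pairs of a lag $l\ge1$ and a digit position $d$.
The only requirement is that, for some integer $\kappa$,
\begin{equation}
\label{eq:kappa}
\text{the pair $(l,1)$ is among the first $\kappa l$ pairs, for every $l$.}
\end{equation}
A record with $\kappa$ digits can simply be read lag by lag.
An infinite record can be read in order of increasing $l\,2^{d-1}$, which gives $\kappa=2$.
The \emph{key} of time $k$ is the sequence
\[
X_k:=\big(Z^{d_i}_{k-L+1-l_i}\big)_{i\ge1}.
\]
It is $\cF_{k-L}$--measurable, and its first $\kappa D$ entries include the $D$ signs $s_{k-L},\ldots,s_{k-L-D+1}$.
Since the archive starts at time~$1$, we use the \emph{observed key} $\hat X_k$, in which entries from earlier times are replaced by a blank symbol that precedes $0$ and $1$.

The path on which the tests are based is obtained as follows:
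\begin{enumerate}
\item sort the times $1,\ldots,n$ lexicographically by their observed keys (only the times $k\le L$ can tie, and they keep their order);
\item write $\phi_{(1)},\ldots,\phi_{(n)}$ for the errors in this order, and compute $Q_n:=\sum_{k=1}^n\phi_k^2$;
\item let $V_n$ be the piecewise linear function on $[0,1]$ through the points
\begin{equation}
\label{eq:path}
\Big(\frac1{Q_n}\sum_{i\le j}\phi_{(i)}^2,\ \frac1{\sqrt{Q_n}}\sum_{i\le j}\phi_{(i)}\Big),\qquad j=0,\ldots,n,
\end{equation}
with $V_n=0$ if $Q_n=0$.
\end{enumerate}
For a finite record read lag by lag, the first step is the suffix sort that underlies the Burrows--Wheeler transform, applied to the reversed archive.
No bandwidth or maximal lag has to be chosen.

We are free to read the leading digits of the current forecast first.
The errors are then sorted by (rounded) forecast value as in \citet{broecker}, with ties resolved by the past.
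In particular, the results below cover probability forecasts from finite ensembles, whose discreteness was left unanalysed in that paper.

\subsection{The limit theorem}
\begin{assumption}
\label{ass}
\mbox{}
\begin{enumerate}
\item The process $\{I_k,k\in\mathbb Z\}$ is stationary and ergodic.
\item The hypothesis~\eqref{eq:null} holds.
\item We have $\gamma:=\E\phi_0^2>0$, and $\E|\phi_0|^q<\infty$ for some $q>4$.
\end{enumerate}
\end{assumption}
Define a probability measure on keys by $G(A):=\gamma^{-1}\E(\phi_0^2\cf\{X_0\in A\})$, and let $T_k:=G\{x:x\le X_k\}$, where $\le$ is the lexicographic order.
The unpredictability of the sign is measured by
\[
r_k:=\min\big\{\P(s_k=0\mid\cF_{k-L}),\ \P(s_k=1\mid\cF_{k-L})\big\}.
\]
None of these quantities is needed to carry out the tests.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, the measure $G$ has no atoms, and there is a continuous centred Gaussian process $V$ on $[0,1]$, not identically zero, with
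\begin{equation}
\label{eq:cov}
\E V(s)V(t)=\frac1\gamma\sum_{|l|<L}\E\big(\phi_0\phi_l\cf\{T_0\le s,\ T_l\le t\}\big).
\end{equation}
If $L=1$, then $V$ is the Wiener process $W$. Furthermore:
\begin{enumerate}
\item[(a)] $V_n$ converges in distribution to $V$ in $L^p[0,1]$ for $2\le p<q-2$.
\item[(b)] The convergence takes place in $C[0,1]$ if $\E r_0^{-3}<\infty$, or if the errors are bounded and $\E|\log r_0|^4<\infty$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{apx:main}.
At unit lead time, Assumption~\ref{ass} therefore implies that
\[
\omega_n^2:=\int_0^1V_n(t)^2\,dt\ \longrightarrow\ \int_0^1W(t)^2\,dt
\]
in distribution.
The limit law is classical \citep[see][]{erdos}, and the test rejects if $\omega_n^2$ exceeds the appropriate quantile.

Part~(b) allows us to use the supremum $\|V_n\|_\infty$ instead, with the same critical values as in \citet{broecker}.
For quantile forecasts we have $r_k=\min\{\alpha,1-\alpha\}$, so the condition always holds.
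For probability forecasts we have $r_k=\min\{f_k,1-f_k\}$, and it suffices that $\E|\log(f_0(1-f_0))|^4<\infty$.
This involves only the marginal distribution of the forecast.

\subsection{Larger lead times}
If $L>1$, the covariance~\eqref{eq:cov} depends on the system.
We avoid estimating it by changing signs blockwise, as in \citet{canay}.
Fix $B\ge2$ and divide the archive into the blocks $(b-1)n/B<k\le bn/B$.
For $\epsilon\in\{-1,1\}^B$, define $V_n^\epsilon$ by multiplying the errors of block $b$ by $\epsilon_b$ in~\eqref{eq:path}, leaving the order unchanged.
The $p$--value is
\[
\pi_n:=2^{-B}\,\#\big\{\epsilon:\ \|V_n^\epsilon\|_2^2\ge\|V_n\|_2^2\big\}.
\]

\begin{corollary}
\label{cor:flip}
Under Assumption~\ref{ass}, for any fixed lead time, $\pi_n$ converges in distribution to the uniform law on $\{j2^{1-B}:j=1,\ldots,2^{B-1}\}$.
The same holds for vector valued errors whose components satisfy Assumption~\ref{ass}, if a path is formed for each component and the squared norms are added.
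\end{corollary}

\subsection{A bound without stationarity}
A \emph{context} is a finite word $u$, and its error sum is
\[
S_n(u):=\sum_{k=1}^n\phi_k\cf\{\hat X_k\text{ begins with }u\}.
\]
There are exponentially many contexts of each length, and nested contexts act like thresholds.
If the forecaster could choose the keys freely, bisection would therefore produce a sum of order $n$.
This is impossible when the key is the past.

\begin{theorem}
\label{thm:finite}
Suppose that~\eqref{eq:null} holds and that $|\phi_k|\le1$ for all $k$; stationarity is not required.
Then for all $n\ge1$ and $x>0$,
\[
\P\Big(\sup_u|S_n(u)|>23L\sqrt{\kappa n(2+x)}\Big)\le e^{-x},
\]
where the supremum is over all contexts of all lengths.
\end{theorem}
The proof is in Appendix~\ref{apx:finite}.
The constant is crude, but the order $\sqrt n$ is already attained by a single context, so searching over all contexts costs only a constant factor.
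For fair coin tosses, a related bound on word frequencies is due to \citet{alon}.
For Markov chains, \citet{csiszar} give simultaneous bounds over contexts of growing length.

\section{Artificial systems for which convergence fails}
\label{sec:examples}
A forecaster can still perform a bisection search among the keys, provided she spends time on spelling out a long context before each random outcome.
The next result shows that this is enough to account for the restrictions in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:sharp}
There are systems with the following properties, each satisfying items~1 and~2 of Assumption~\ref{ass} with $L=1$, $\gamma>0$ and the one--digit record $Z_k=s_k$, read lag by lag.
\begin{enumerate}
\item[(a)] A system of probability forecasts with $f_k\in\{0,\frac12,1\}$ for which $\|V_n\|_\infty\to\infty$ in probability along a subsequence.
\item[(b)] For any $p,q\ge2$ with $p>q-2$, a system with $\E|\phi_0|^q<\infty$ for which $\|V_n\|_p\to\infty$ in probability along a subsequence.
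\end{enumerate}
\end{theorem}
The constructions are in Appendix~\ref{apx:sharp}.
The system in~(a) has bounded errors, so its paths converge to the Wiener process in every $L^p$ with $p<\infty$, although their suprema are not even tight.
Part~(b) with $p=2$ shows that no moment of order $q<4$ suffices for the test based on $\omega_n^2$.

\section{Power considerations}
\label{sec:power}
We begin with fixed alternatives.

\begin{theorem}
\label{thm:power}
Suppose that $\{I_k\}$ is stationary and ergodic, that $\E\phi_0^2<\infty$, that the record is complete, and that~\eqref{eq:null} fails.
Then $\liminf_n\omega_n^2/n>0$ almost surely.
If in addition the process $\{I_k\}$ is not periodic, then almost surely $\pi_n$ equals its smallest possible value $2^{1-B}$ for all large $n$.
\end{theorem}
\begin{proof}
The key $X_0$ generates $\cF_{-L}$, so there is a word $u$ with $\E(\phi_0\cf\{X_0\text{ begins with }u\})\ne0$.
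The times whose observed keys begin with $u$ are consecutive in the sorted order.
By the ergodic theorem, $g_n:=V_n/\sqrt n$ therefore satisfies $\liminf\|g_n\|_\infty>0$.
Each nondegenerate linear piece of $V_n$ contributes exactly $1$ to $\int(V_n')^2$, whence
\begin{equation}
\label{eq:holder}
|g_n(t)-g_n(s)|\le|t-s|^{1/2}.
\end{equation}
Since $g_n(0)=0$, this gives $\|g_n\|_2\ge\|g_n\|_\infty^2/4$, which proves the first claim.

If $X_0$ had an atom, recurrence would give $\P(X_h=X_0)>0$ for some $h\ge1$, and ergodicity would make the process periodic (see Section~\ref{apx:limit}).
For the second claim we may thus assume that $G$ has no atoms, so that the numbers $t_u:=G\{x:x\text{ precedes }u\}$ are dense in $[0,1]$.
Apply the ergodic theorem to each block.
At abscissae converging to $t_u$, the function $V_n^\epsilon/\sqrt n$ converges to $\bar\epsilon\,\gamma^{-1/2}\E(\phi_0\cf\{X_0\text{ precedes }u\})$, where $\bar\epsilon$ is the average of the $\epsilon_b$.
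As~\eqref{eq:holder} holds for these functions too, they converge uniformly to $\bar\epsilon g$ for a function $g\neq0$.
Finally, $|\bar\epsilon|<1$ except for the two constant sign vectors.
\end{proof}

Next we consider violations of order $n^{-1/2}$.
Let Assumption~\ref{ass} hold with $L=1$ and bounded errors, and let $h$ be any bounded measurable function of the key.
For large $n$, define an alternative by
\[
\frac{d\P_n}{d\P}=\prod_{k=1}^n\big(1+n^{-1/2}h(X_k)\phi_k\big).
\]
Under $\P_n$, the conditional mean of $\phi_k$ is $n^{-1/2}h(X_k)\E(\phi_k^2\mid\cF_{k-1})$.
The Fisher information for this direction is $J:=\E(h(X_0)^2\phi_0^2)$.

\begin{corollary}
\label{cor:local}
In this setting, $V_n$ converges under $\P_n$ to $W+g$ in $L^2[0,1]$, where $g$ is deterministic and $\int_0^1(g')^2=J$.
Whenever $J>0$, the limiting power of the test based on $\omega_n^2$ is strictly larger than its level.
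\end{corollary}
\begin{proof}
Under $\P$, the log likelihood ratio equals $\Delta_n-J/2+o_{\P}(1)$ with $\Delta_n=n^{-1/2}\sum_kh(X_k)\phi_k$.
The pair $(V_n,\Delta_n)$ has a Gaussian limit by Section~\ref{apx:completion}.
Le Cam's third lemma \citep[Theorem~3.10.7]{vaart} gives the first claim with
\[
g(t)=\gamma^{-1/2}\,\E\big(h(X_0)\phi_0^2\cf\{T_0\le t\}\big)=\sqrt\gamma\int_0^th(G^{-1}(s))\,ds ,
\]
where $G^{-1}$ is the quantile function of the atomless measure $G$.
Hence $\int(g')^2=\gamma\int h^2\,dG=J$.
In the Karhunen--Lo\`eve basis of $W$ we have $\|W+g\|_2^2=\sum_i\lambda_i(\zeta_i+c_i)^2$, with $\lambda_i>0$ and independent standard normal $\zeta_i$.
If $J>0$ then some $c_i\ne0$, which strictly increases the probability of exceeding any positive threshold.
\end{proof}
The identity $\int(g')^2=J$ means that the limiting path retains all the information that the chronological archive holds about these alternatives.

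\section{Conclusions}
\label{sec:conclusions}
For stationary ergodic systems with a little more than four error moments, full reliability can be tested by one sort and one cumulative sum.
The null distribution is universal at unit lead time, and sign changes take care of larger lead times.
The continuity that has to be assumed when sorting by forecast value becomes a consequence of reliability when sorting by the past.

The results on power are asymptotic, and we have not carried out numerical experiments.
In finite archives the tests will favour whatever is read first, so a good choice of the reading order deserves study.
On the mathematical side, the endpoint $p=q-2$ remains open, as does the exact worst case growth of $\|V_n\|_\infty$ for bounded errors.

\appendix
\section{Proof of the limit theorem}
\label{apx:main}
Assumption~\ref{ass} is in force throughout this appendix.
We put $\theta:=1-2/q$.
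Constants $C$ may depend on the system and on $\kappa,L,p,q$, but not on $n$ or on the depth $D$ introduced below.

\subsection{The limiting process}
\label{apx:limit}
For $h\ge1$, the event that $s_j=s_{j-h}$ for all $j\le0$ contains its shift and has the same probability.
By ergodicity, its probability is therefore zero or one.
If it were one, $s_0=s_{-hL}$ would be $\cF_{-L}$--measurable, and~\eqref{eq:null} would give $\E|\phi_0|=\E((2s_0-1)\phi_0)=0$.
Hence the sequence of past signs is almost surely not periodic.
An atom of $X_0$ would imply $\P(X_h=X_0)>0$ for some $h\geq 1$, by Poincar\'e's recurrence theorem, and thus a periodic past.
So neither $X_0$ nor $G$ has atoms.

It follows that $\E(\phi_0^2\cf\{T_0\le t\})=\gamma t$.
The right hand side of~\eqref{eq:cov} is the limiting covariance of the sums $(\gamma n)^{-1/2}\sum_k\phi_k\cf\{T_k\le t\}$, and it equals $s\wedge t$ if $L=1$.
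By the Cauchy--Schwarz inequality, $\E(V(t)-V(s))^2\le(2L-1)|t-s|$, so $V$ has a continuous version.

For a binary word $u$, let $G(u)$ be the measure of the keys that begin with $u$, and let $t_u$ be the measure of those that precede $u$.
On $\{\phi_0\ne0\}$, the events $\{X_0\text{ precedes }u\}$ and $\{T_0\le t_u\}$ agree almost surely.
Since the past signs are not periodic, there is a word $u$ with $G(u)>0$ whose string of signs is incompatible with each of the periods $1,\ldots,L-1$.
The keys $X_0$ and $X_l$ cannot both begin with this word if $0<|l|<L$.
Therefore $V(t_u+G(u))-V(t_u)$ has variance $G(u)>0$, and $V$ is not identically zero.

\subsection{Quiet times and repeated contexts}
Fix a depth $D=2^j$ with $j\ge1$, and put $v:=12Lj$.
The \emph{window} of $k$ is the set $\{k-L-D+1,\ldots,k-L\}$.
We call $k$ \emph{quiet} if the sum of the $r_i$ over its window is less than $v$.
This event belongs to $\cF_{k-L}$.
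The first lemma says that quiet times carry little variance.

\begin{lemma}
\label{lem:quiet}
Let $\rho_j:=\E(\phi_0^2\cf\{0\text{ is quiet}\})$.
Then $\rho_j\le C(j/D)^\theta$.
Under either condition of Theorem~\ref{thm:main}(b), we also have $\sum_j(2^j\rho_j)^{1/2}<\infty$.
\end{lemma}
\begin{proof}
Let $K$ be a set of at most $D$ consecutive times.
If it contains a quiet time, let $k$ be the last one.
All times of $K$ up to $k-L$ lie in the window of $k$, and thus
\begin{equation}
\label{eq:block}
\sum_{i\in K}r_i\cf\{i\text{ is quiet}\}\le v+L .
\end{equation}
By stationarity, $\E(r_0\cf\{0\text{ is quiet}\})\le(v+L)/D$.

Put $a:=\E(|\phi_0|^q\mid\cF_{-L})$.
By~\eqref{eq:null}, the two signs contribute equally to $\E(|\phi_0|\mid\cF_{-L})$.
H\"older's inequality, applied to the less likely sign, gives $\E(|\phi_0|\mid\cF_{-L})\le2a^{1/q}r_0^{1-1/q}$.
Interpolating between the moments of order $1$ and $q$, we find
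\[
\E(\phi_0^2\mid\cF_{-L})\le\big(2a^{1/q}r_0^{1-1/q}\big)^{\frac{q-2}{q-1}}a^{\frac1{q-1}}\le2a^{2/q}r_0^{\theta}.
\]
A further application of H\"older's inequality yields $\rho_j\le2(\E a)^{2/q}((v+L)/D)^\theta$.

Suppose that $\E r_0^{-3}<\infty$.
If $0$ is quiet, the average of $r_i^{-3}$ over its window exceeds $(D/v)^3$, by Jensen's inequality.
This has probability at most $C(j/D)^3$.
The Cauchy--Schwarz inequality gives $\rho_j\le C(j/D)^{3/2}$, which suffices.

Suppose instead that the errors are bounded and that $\E|\log r_0|^4<\infty$.
The argument above now gives $\E(\phi_0^2\mid\cF_{-L})\le Cr_0$.
The windows of all times in $K=\{1,\ldots,D/2\}$ contain a common set $K'$ of $D/2$ times, and the sum in~\eqref{eq:block} vanishes unless $\sum_{i\in K'}r_i<v$.
In that case the average of $|\log r_i|$ over $K'$ exceeds $\log(D/(2v))$, which for large $j$ has probability at most $Cj^{-4}$.
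Hence $2^j\rho_j\le Cj^{-3}$, which again suffices.
\end{proof}

A \emph{$D$--cell} is a class of times in $\{1,\ldots,n\}$ whose observed keys share their first $\kappa D$ entries.
We call $k$ \emph{early} if fewer than $L$ smaller times lie in its $D$--cell.
This event also belongs to $\cF_{k-L}$.
If one of the $D$ most recent signs in an observed key is blank, the blanks either determine $k$ or show that $k\le L$.
Such a cell has at most $L$ members, all of them early.

\begin{lemma}
\label{lem:repeat}
Let $N$ be the largest number of times in one $D$--cell that are neither early nor quiet.
Then $\E N^2\le Ln^2D^{-12}$.
\end{lemma}
\begin{proof}
Fix $k,l$ with $h:=l-k\ge L$.
Both $s_{i-h}$ and $r_i$ are $\cF_{i-L}$--measurable, so
\[
\E\big(\cf\{s_i=s_{i-h}\}e^{r_i}\mid\cF_{i-L}\big)\le(1-r_i)e^{r_i}\le1 .
\]
The product of these factors over the times $i$ in the window of $l$ that lie in one residue class modulo $L$ thus has expectation at most one.
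Suppose that the windows of $k$ and $l$ show the same signs and that $l$ is not quiet.
Then one of the $L$ products is at least $e^{v/L}$.
This has probability at most $Le^{-12j}\le LD^{-12}$, whether or not the windows overlap.

In a cell that attains $N$, the $i$th of the $N$ times is preceded by at least $L+i-1$ members of the cell.
At least $i$ of these are at distance $L$ or more.
There are therefore at least $N^2/2$ pairs $(k,l)$ of the kind just considered, out of at most $n^2/2$ candidates.
Taking expectations proves the claim.
\end{proof}

\subsection{Chaining over the depth}
Let $\xi_k=\pm\phi_k$, with deterministic signs that may depend on $n$.
Define $\sqrt n\,U(k)$ as the sum of the $\xi_i$ over all times sorted before $k$.
Define $\sqrt n\,U^D(k)$ as the sum over the $D$--cells sorted before the cell of $k$.
For functions on $\{1,\ldots,n\}$ we use the seminorms
\[
|g|_p:=\Big(\frac1n\sum_{k=1}^n\phi_k^2|g(k)|^p\Big)^{1/p},\qquad |g|_\infty:=\max_k|g(k)| .
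\]

\begin{lemma}
\label{lem:chain}
For $2\le p<q-2$ and every $\eta>0$,
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\P\big(|U-U^{2^j}|_p>\eta\big)=0 .
\]
Under either condition of Theorem~\ref{thm:main}(b), this also holds for $p=\infty$.
\end{lemma}
\begin{proof}
The condition $p<q-2$ is equivalent to $p/(p+2)<\theta$.
Fix $\theta'$ strictly between these two numbers.
For the supremum norm, make this choice with $p=2$.
Put $\mu_n:=n^{-1/2}\max_{k\le n}|\phi_k|$.
Since $\E\mu_n^q\le Cn^{1-q/2}$, we have $\mu_n^2\le n^{-\theta'}$ with probability tending to one.
We now estimate $U^{2D}-U^D$ for a fixed depth $D=2^j<n$.

\emph{The weight of a cell.}
Let $w_k:=\phi_k^2+\E(\phi_k^2\mid\cF_{k-L})$, and call $k$ \emph{bad} if it is quiet or if $w_k>D^2$.
For a $D$--cell $c$, put
\[
b_c:=\frac1n\sum_{k\in c,\ k\text{ bad}}w_k,\qquad b:=\sum_cb_c .
\]
As $\E w_0^2<\infty$, we have
\begin{equation}
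\label{eq:b}
\E b\le2\rho_j+CD^{-2}.
\end{equation}
By Lemmas~\ref{lem:quiet} and~\ref{lem:repeat}, the inequalities
\begin{equation}
\label{eq:good}
b\le D^{-\theta'},\qquad N\le nD^{-5}
\end{equation}
hold outside an event of probability at most $CjD^{\theta'-\theta}+LD^{-2}$.
They imply that every cell satisfies
\begin{equation}
\label{eq:weight}
\frac1n\sum_{k\in c,\ k\text{ not early}}w_k\le b_c+D^{-3},
\qquad
\frac1n\sum_{k\in c}\phi_k^2\le b+D^{-3}+L\mu_n^2 .
\end{equation}

\emph{The fluctuation within a cell.}
We use a standard self--normalised bound \citep[see][]{delapena,delyon}.
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$.
Consequently, for $\cF_{k-L}$--measurable indicators $\chi_k$ and real $\lambda$, the variable $\exp(\lambda\xi_k\chi_k-\lambda^2w_k\chi_k/2)$ has conditional expectation at most one given $\cF_{k-L}$.
Put
\[
H:=n^{-1/2}\sum_k\xi_k\chi_k,\qquad A:=n^{-1}\sum_kw_k\chi_k .
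\]
Multiplying along residue classes modulo $L$ and combining the classes by H\"older's inequality, we get $\E\exp(\lambda H-L\lambda^2A/2)\le1$ for all $\lambda$.
Integration over $\lambda$ against the centred normal law with variance $D^3/L$ gives
\begin{equation}
\label{eq:mixture}
\E\Big[(1+D^3A)^{-1/2}\exp\Big(\frac{H^2}{2L(A+D^{-3})}\Big)\Big]\le1 .
\end{equation}

There are at most $3^{2\kappa D}$ words $u$ of length $2\kappa D$, blanks included.
For each of them, let $\chi_k$ indicate that $k$ is not early, that $\hat X_k$ agrees with $u$ in the first $\kappa D$ entries, and that its first $2\kappa D$ entries precede $u$.
Write $H_u,A_u$ for the corresponding sums.
By~\eqref{eq:mixture} and Markov's inequality, outside an event of probability $D^{-2}$ we have for all $u$
\[
H_u^2\le2L(A_u+D^{-3})\Big(2\kappa D\log3+2\log D+\tfrac12\log(1+D^3A_u)\Big).
\]
Suppose that $k$ lies in the $D$--cell $c$ and that $\hat X_k$ begins with $u$.
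Then $U^{2D}(k)-U^D(k)$ differs from $H_u$ only through at most $L$ early times.
Moreover, $A_u\le b_c+D^{-3}\le2$ by~\eqref{eq:good} and~\eqref{eq:weight}.
Therefore
\begin{equation}
\label{eq:link}
|U^{2D}(k)-U^D(k)|\le C\big(\sqrt{Db_c}+D^{-1}+\mu_n\big)\qquad\text{for all $c$ and all }k\in c .
\end{equation}

\emph{Summation.}
The exceptional probabilities are summable over $j$, uniformly in $n$.
Up to an event whose probability vanishes in the double limit, we may thus assume that~\eqref{eq:good}, \eqref{eq:weight} and~\eqref{eq:link} hold at all dyadic depths from the initial one up to $n$.
We may also assume that $\mu_n^2\le n^{-\theta'}$ and $Q_n\le2\gamma n$.
For $p\ge2$ we have $\sum_cb_c^{p/2}\le b^{p/2}$, and hence
\[
\frac1n\sum_c\sum_{k\in c}\phi_k^2\,(Db_c)^{p/2}
\le(b+D^{-3}+L\mu_n^2)(Db)^{p/2}
\le CD^{\,p/2-\theta'(1+p/2)} .
\]
The exponent is negative by the choice of $\theta'$.
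Since also $D^{-1}+\mu_n\le2D^{-\theta'/2}$, we obtain $|U^{2D}-U^D|_p\le CD^{-\delta}$ for some $\delta>0$, and this is summable over dyadic $D$.
At the first dyadic depth $D\ge n$, every cell has at most $L$ members, so that $|U-U^D|_\infty\le L\mu_n$.
This proves the first claim.

For the second, \eqref{eq:link} gives $|U^{2D}-U^D|_\infty\le C(\sqrt{Db}+D^{-\theta'/2})$.
By~\eqref{eq:b}, $\E\sqrt{Db}\le(2^{j+1}\rho_j)^{1/2}+CD^{-1/2}$, which is summable by Lemma~\ref{lem:quiet}.
Markov's inequality finishes the proof.
\end{proof}

\subsection{Completion of the proofs}
\label{apx:completion}
For a bounded measurable function $h$ of the key, put $\eta_k:=\phi_kh(X_k)$ and $R_k:=\sum_{i=1}^{L-1}\E(\eta_{k+i}\mid\cF_k)$.
By~\eqref{eq:null}, the variables $\eta_k+R_k-R_{k-1}$ are square integrable, stationary and ergodic martingale differences.
Their normalised partial sums converge to a Brownian motion \citep[Theorem~18.3]{billingsley}, and the terms $R_k$ telescope.
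By the Cram\'er--Wold device, the normalised block sums of $\eta_k$, for finitely many functions $h$, are jointly asymptotically normal, with independent and identically distributed limits for the $B$ blocks.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a dyadic depth $D$.
Let $P_n^D$ be the polygon that keeps only those vertices of $V_n$ that lie at the boundaries of $D$--cells.
The first $\kappa D$ entries of $\hat X_k$ and $X_k$ agree for all but a bounded number of $k$, whose contributions are negligible.
Words with $G(u)=0$ almost surely carry no other nonzero errors.
The abscissae of $P_n^D$ converge by the ergodic theorem, and the ordinates converge by the preceding paragraph.
Hence $P_n^D$ converges in distribution in $C[0,1]$ to the polygon $P^D$ that interpolates $V$ at $1$ and at the points $t_u$, for $u$ of length $\kappa D$.
Likewise, the largest absolute increment $M_n^D$ of $V_n$ over a $D$--cell converges in distribution to the corresponding quantity $M^D$ for $V$.

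As $G$ has no atoms, the mesh of this grid tends to zero as $D\to\infty$.
Thus $P^D\to V$ uniformly and $M^D\to0$, almost surely.
By construction, for $2\le p\le\infty$,
\[
\|V_n-P_n^D\|_p\le(n/Q_n)^{1/2+1/p}\,|U-U^D|_p+(n/Q_n)^{1/2}\mu_n+M_n^D .
\]
Since $Q_n/n\to\gamma$, Lemma~\ref{lem:chain} shows that the right hand side tends to zero in probability as first $n\to\infty$ and then $D\to\infty$, for the values of $p$ in question.
Parts~(a) and~(b) follow from the approximation theorem for weak convergence \citep[Theorem~3.2]{billingsley}.
\end{proof}

The same argument gives joint convergence of all paths $V_n^\epsilon$, of the paths for several components of the error, and of finitely many sums $n^{-1/2}\sum_k\phi_kh(X_k)$.
Indeed, the convergence at fixed depth is joint, and Lemma~\ref{lem:chain} applies to each path separately.

\begin{proof}[Proof of Corollary~\ref{cor:flip}]
The paths $V_n^\epsilon$ converge jointly to $V^\epsilon:=B^{-1/2}\sum_b\epsilon_bV^{(b)}$, where the $V^{(b)}$ are independent copies of $V$.
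For vector valued errors we regard these as elements of a product of $L^2$ spaces.
If $\epsilon'\ne\pm\epsilon$, then
\[
\|V^\epsilon\|_2^2-\|V^{\epsilon'}\|_2^2=\langle V^\epsilon+V^{\epsilon'},V^\epsilon-V^{\epsilon'}\rangle
\]
is a positive multiple of the inner product of two independent copies of $V$.
Given one copy, this is normal with almost surely positive variance, because $V$ is not identically zero.
The $2^{B-1}$ norms, one for each pair $\pm\epsilon$, are therefore almost surely distinct.
Their joint law is invariant under sign changes of the blocks, so the rank of the norm for constant $\epsilon$ is uniform.
The continuous mapping theorem gives the claim.
\end{proof}

\section{Proof of the bound without stationarity}
\label{apx:finite}
We first show that the times in a context nearly all have the same sign.
This is a deterministic fact, and a simple instance of the periodicity argument of \citet{fine}.

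\begin{lemma}
\label{lem:period}
Fix $D\ge1$ and digits $a_L,\ldots,a_{L+D-1}$.
Let $K$ be the set of times $k\in[L+D,n]$ with $s_{k-i}=a_i$ for all $L\le i<L+D$.
Then there is $\sigma\in\{0,1\}$ such that at most $2Ln/D$ times in $K$ have $s_k=\sigma$.
\end{lemma}
\begin{proof}
Suppose that $k$ and $k+h$ lie in $K$, with $L\le h\le D/2$.
Then $a_h=s_k$, and $a_{i+h}=a_i$ whenever both are defined.
Given a second such pair $k',k'+h'$, we find
\[
s_k=a_h=a_{h+h'}=a_{h'}=s_{k'} .
\]
Hence there is a sign $\sigma$ such that no two times in $K$ with this sign are at a distance between $L$ and $D/2$.
Any $\lfloor D/2\rfloor+1$ consecutive integers then contain at most $L$ of these times.
At most $2n/D$ such intervals are needed to cover $[L+D,n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $m\ge0$, put
\[
N_m:=\frac{4L\kappa n}{m+1},\qquad y_m:=(m+1)(2+x),\qquad R:=\sqrt{2LN_my_m}=L\sqrt{8\kappa n(2+x)} .
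\]
It suffices to show that $\sup_u|S_n(u)|\le8R$ with probability at least $1-e^{-x}$.
This is trivial if $N_0<R$.
Otherwise let $m_0$ be the largest $m$ with $N_m\ge R$, and note that $N_{m_0}<2R$.

Let $u$ have length $m\le m_0$, and put $D:=\lfloor m/\kappa\rfloor$.
Among the times whose observed keys begin with $u$, one of the two signs occurs at most $N_m$ times.
If $D=0$, this holds because $N_m\ge n$.
If one of the $D$ most recent signs in $u$ is blank, there are at most $L\le R$ such times.
In all other cases it follows from~\eqref{eq:kappa} and Lemma~\ref{lem:period}, since $D\ge(m+1)/(2\kappa)$.
Writing $A(u)$ for the sum of $|\phi_k|$ over these times, we conclude that
\begin{equation}
\label{eq:self}
A(u)\le|S_n(u)|+2N_m .
\end{equation}

We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$, and $\phi_k^2\le|\phi_k|$.
Treating the residue classes modulo $L$ as in the proof of Lemma~\ref{lem:chain}, we obtain
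\[
\E\exp\big(\pm\lambda S_n(u)-L\lambda^2A(u)\big)\le1\qquad\text{for }0\le\lambda\le1/(2L).
\]
The value $\lambda_m:=y_m/R$ is admissible because $N_m\ge R$.
Outside an event of probability at most $\sum_m2\cdot3^me^{-y_m}\le e^{-x}$, all words of all lengths $m\le m_0$ therefore satisfy
\[
\lambda_m|S_n(u)|\le L\lambda_m^2A(u)+y_m .
\]
Inserting~\eqref{eq:self} and using $L\lambda_m\le1/2$ gives
\[
|S_n(u)|\le4L\lambda_mN_m+2y_m/\lambda_m=4R .
\]
If $u$ is longer than $m_0$, let $u'$ be its prefix of length $m_0$.
Then $|S_n(u)|\le A(u')\le4R+2N_{m_0}\le8R$ by~\eqref{eq:self}.
\end{proof}

\section{Construction of the artificial systems}
\label{apx:sharp}
Both systems in Theorem~\ref{thm:sharp} are built from episodes in which a bisection search, like the one in \citet{qiao}, is carried out among the keys.

An \emph{episode} has $m$ stages, an amplitude $M$ and multiplicities $N_1,\ldots,N_m$.
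It starts with the empty word $u_0$.
Stage $d$ consists of $N_d$ \emph{probes} of the word $u_{d-1}01$, which has length $2d$.
A probe begins with $2d$ steps with zero error, whose signs spell this word backwards.
It ends with one step at which $s_k$ is a fair coin toss and $\phi_k=M(2s_k-1)$.
The key of this last step begins with $u_{d-1}01$.

Let $E_d$ be the sum of the errors in stage $d$.
We put $u_d:=u_{d-1}10$ if $E_d>0$, and $u_d:=u_{d-1}00$ otherwise.
Thus the coin tosses of stage $d$ are sorted before $u_m$ and before those of all later stages if $E_d>0$, and after them otherwise.
The episode has the deterministic length $\ell=\sum_dN_d(2d+1)$.

An episode of type $i\geq 1$ will have $m_i:=2^{4^i}$ stages and length $\ell_i$.
We concatenate independent episodes, choosing type $i$ with probability proportional to $2^{-i}/\ell_i$.
The mean length is finite, so the concatenation has a stationary version.
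It is ergodic, being a factor of a tower over a Bernoulli shift.
Given the types and the starting times of all episodes, the numbers $\phi_k^2$ are deterministic and the coin tosses are independent.
In particular, \eqref{eq:null} holds with $L=1$.

Let $n=n_i:=i2^i\ell_i$.
By the law of large numbers, the archive contains a number of complete episodes proportional to $n_i$.
With probability tending to one, it therefore contains a complete episode of type $i$.
We select the first one, and drop the index $i$ from its parameters.

Let $u$ be any word determined by the coin tosses of the selected episode.
Write $\beta(u)$ for the sum of the errors from all other episodes in the archive whose observed keys precede $u$.
Condition on the types, the starting times and the coin tosses of the selected episode.
Then $\beta(u)$ is a martingale transform of the remaining coin tosses, so its conditional second moment satisfies
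\begin{equation}
\label{eq:background}
\E\big(\beta(u)^2\mid\cdots\big)\le Q_n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Take $M=1/2$ and $N_d=\lceil m^2/d^2\rceil$, so that $\ell\le Cm^2\log m$.
Put $Y_k=s_k$, with $f_k=1/2$ at the coin tosses and $f_k=s_k$ at the other steps.
Each forecast is determined by the types, the starting times and the earlier coin tosses.
These are therefore fully reliable probability forecasts with errors $\phi_k$.

The errors sorted before $u_m$ sum to $\sum_dE_d^++\beta(u_m)$.
The $E_d$ are independent, and $\E E_d^+\ge c\sqrt{N_d}$ for some $c>0$ by Khintchine's inequality.
Hence $\sum_dE_d^+$ has mean at least $cm\log m$ and variance at most $Cm^2$.
Using~\eqref{eq:background} and $Q_n\le n$, we obtain
\[
\|V_n\|_\infty\ge c'\Big(\frac{\log m_i}{i2^i}\Big)^{1/2}-O_{\P}(1)
\]
for some $c'>0$, and the right hand side diverges.
\end{proof}

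\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take $N_d=1$ and $M=m^{1/q}$, and let $I_k=(s_k,\phi_k)$.
Then $\ell=m^2+2m$ and
\[
\E|\phi_0|^q\le C\sum_i2^{-i}m_iM_i^q/\ell_i<\infty .
\]
Furthermore, $Q_n/n\to\gamma$ and $n=m^{2+o(1)}$.

Consider the coin toss of a stage $d>m/2$ in the selected episode.
Within that episode, the errors sorted before it are the positive ones from earlier stages and, if $E_d<0$, all those from later stages.
By the law of large numbers and Kolmogorov's inequality, with probability tending to one their sum is at least $Mm/5$ for all such $d$.

The probed words belong to $\{00,10\}^*01$, and none of these is a proper prefix of another.
The word $u_{m/2}$ is uniform over $2^{m/2}$ possibilities and independent of the other episodes.
Except with probability $n2^{-m/2}$, no other coin toss in the archive thus has a key that begins with $u_{d-1}01$ for some $d>m/2$.
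The other episodes then contribute exactly $\beta(u_{d-1}01)$ to the sum of the errors sorted before the coin toss of stage $d$.

Now $Q_n/(Mm)^2\to0$.
By~\eqref{eq:background}, with probability tending to one at least $m/4$ of these stages satisfy $|\beta(u_{d-1}01)|\le Mm/20$.
Each of them occupies an interval of length $M^2/Q_n$, on which $V_n\ge Mm/(10\sqrt{Q_n})$.
Therefore
\[
\|V_n\|_p^p\ge\frac{mM^2}{4Q_n}\Big(\frac{Mm}{10\sqrt{Q_n}}\Big)^p=m^{(p+2)/q-1-o(1)},
\]
which diverges because $p>q-2$.
\end{proof}

\end{document}
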